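\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bPhi}{\overline{\Phi}}
\renewcommand\labelenumi{(\roman{enumi})}

\title{\bf Multinomial Subset Selection Costs at Most One Win More Than the Sign Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparative study records which algorithm wins each of $n$ datasets. To cover the most probable winner, the classical rule of Gupta and Nagel retains every algorithm whose win count is within a fixed margin of the leader's. The smallest valid margin has been available only numerically, for small studies, and recent general schemes are optimal only up to constants. We determine this margin to within one win, for every $n$, every finite or countable collection of algorithms and every confidence level of at least $95\%$. It is the critical value of the one-sided sign test, or that value plus one. The extra win is necessary for asymptotically one quarter of all sample sizes, and is forced by a third algorithm with win probability about $(\log n)/(4n)$. We also identify the confidence level, between $90\%$ and $91\%$, below which the sign test ceases to give the answer. Finally, we prove that the two-sided critical value certifies all leads in the study simultaneously, in finite samples and without a multiplicity correction.
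\end{abstract}

\section{Introduction}
Suppose that several algorithms are run on a benchmark of $n$ datasets, and we count the wins of each. How far behind the leader must an algorithm fall before we can rule it out as the most probable winner of a future dataset? With two algorithms, the sign test answers this question exactly. With many, two effects compete. The best algorithm has more rivals that may overtake it by chance, but the wins are spread more thinly, so each count fluctuates less.

\citet{painsky2025} formulates this task as subset selection for a multinomial distribution. He notes that the exact procedure of \citet{gupta1967} is practical only for small samples and alphabets, and describes the remaining regime as an open challenge. He then proposes general schemes, along with a lower bound that matches them up to constants. In this work we ask how far these results can be improved.

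We make three contributions. First, we prove a sharp finite-sample inequality. It implies that, at all confidence levels of at least $95\%$, passing from two algorithms to any number of them increases the minimal margin by at most one win. Second, we show that neither the extra win nor a restriction on the confidence level can be avoided, and that data-dependent rules cannot improve the worst-case power to first order. Third, we prove a simultaneous inequality for all pairs of algorithms, which also covers the case where several algorithms are tied for best.

\section{Related Work}
\citet{gupta1967} showed that the worst case for a fixed margin has the form
\begin{align}\label{GN}
p=(\theta,\dots,\theta,r,0,\dots,0),\qquad 0\le r\le\theta,
\end{align}
and searched this family numerically. Their computations include an isolated small case in which the worst distribution is not uniform on its support. \citet[Section 3.1]{hung2019} remark that the margin is usually computed from $(1/2,1/2,0,\dots,0)$, which they take as the worst case without proof. Our results determine when this is correct. Their own procedure verifies consecutive sample ranks with unadjusted pairwise tests. It stops at the first close pair, so it eliminates no algorithm when the two leaders are close.

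Worst cases with a few equal cells also appear in large-sample calculations for simultaneous multinomial intervals \citep{thompson1987,fitzpatrick1987}. Theorem \ref{asym}(i) below is the counterpart of those calculations for subset selection. In finite samples, \citet{painsky2025} builds on the sup-norm bounds of \citet{kontorovich2025}. \citet{cohen2026} refine these bounds and show that two equal cells are least favorable for the expected sup-norm error, up to a constant factor. \citet{bazylik2024} obtain finite-sample confidence sets for multinomial ranks from multiplicity-corrected pairwise tests. For more general dependent scores, \citet{kim2025} give asymptotically valid sets with optimal separation rates, and \citet{painsky2026} gives finite-sample sets of optimal worst-case order. To our knowledge, no earlier bound gives the exact worst-case error for arbitrary sample and alphabet sizes.

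\section{Definitions and Problem Statement}
Let $p$ be a distribution over an alphabet of size $A\in\{2,3,\dots,\infty\}$, where $p_u$ is the probability that algorithm $u$ wins a dataset. Fix a symbol $s$ with $p_s=p_{[1]}=\max_u p_u$. Let $N_u$ be the count of $u$ in $n$ independent draws, and let $N_{[1]}=\max_uN_u$. A set $\I$ constructed from the sample is \emph{valid} if $\P(s\in\I)\ge1-\delta$ for every $p$ and every choice of the maximizer $s$. We assume throughout that $0<\delta<1/2$.

For an integer \emph{margin} $c\ge0$, the Gupta--Nagel set is
$$\I_c=\{u\;|\;N_u\ge N_{[1]}-c\}.$$
In the notation of \citet{painsky2025}, its width is $D_\delta=c/n$. We study the worst-case error and the minimal margin,
$$\beta_A(n,c)=\sup_p\P(s\notin\I_c),\qquad c_\delta(n,A)=\min\{c\;|\;\beta_A(n,c)\le\delta\}.$$
Both are nondecreasing in $A$. By continuity, neither changes if we require $p$ to have finite support and a unique maximum.

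Let $S_n$ be a sum of $n$ independent fair signs. The critical value of the one-sided sign test is
$$t_\delta(n)=\min\{c\ge0\;|\;\P(S_n>c)\le\delta\}=c_\delta(n,2).$$
It has the same parity as $n$. We write $\phi$, $\Phi$ and $\bPhi=1-\Phi$ for the standard normal density, distribution function and tail, and $z_\delta=\bPhi^{-1}(\delta)$.

\section{Main Results}
We first identify the limit of the minimal margin, which shows where a sign-test answer is possible. We then turn to arbitrary sample sizes. All proofs are in Section \ref{proofs}.

\subsection{Asymptotic Regime}
For independent standard normal variables $Z_1,Z_2,\dots$ and $k\ge2$, let
$$F_k(x)=\P\Big(\max_{2\le i\le k}Z_i-Z_1>x\Big),$$
and define $\kappa_k$ by $F_k(\kappa_k)=\delta$. These are the constants of \citet{gupta1965} for normal means. They satisfy $\kappa_2=\sqrt2z_\delta$ and $\kappa_k\sim\sqrt{2\log k}$ as $k\to\infty$.

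\begin{theorem}\label{asym}
Fix $\delta$ and let $n\to\infty$.
\begin{enumerate}
\item Uniformly in $A$, we have $c_\delta(n,A)/\sqrt n\to\max_{2\le k\le A}\kappa_k/\sqrt k$.
\item There is a constant $\delta^*\in(0.09,0.097)$ such that, for every $A\ge3$, this limit equals $z_\delta$ if and only if $\delta\le\delta^*$.
\item Over distributions on a countable alphabet with a given $p_{[1]}=\theta\in(0,1/2]$, the minimal margin is $(\kappa_{\lfloor1/\theta\rfloor}+o(1))\sqrt{n\theta}$.
\end{enumerate}
\end{theorem}

Part (iii) is the sharp form of the lower bound of \citet{painsky2025}, which compares $s$ with a single rival. It also shows that his asymptotic margin $2z_{\delta/2}\sqrt{n\theta(1-\theta)}$ is not uniformly valid for small $\theta$, although it is valid in the limit for each fixed $p$ with a unique maximum.

\subsection{Finite Sample Regime}
Our main result has no remainder term and no restriction on the sample or alphabet size.

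\begin{theorem}\label{main}
Let $1\le d\le n$ have the same parity as $n$, and assume that $\P(S_n\ge d)\le1/20$. Then, for every distribution $p$ on a finite or countable alphabet,
$$\P(N_{[1]}-N_s\ge d)\le\P(S_n\ge d).$$
Equality holds for $p=(1/2,1/2,0,\dots)$.
\end{theorem}

Taking $d=t_\delta(n)+2$, and noting that the case $d>n$ is trivial, gives the following.

\begin{corollary}\label{onewin}
For every $n$, every $A$ and every $\delta\le1/20$,
$$t_\delta(n)\le c_\delta(n,A)\le t_\delta(n)+1.$$
\end{corollary}

Thus a single binomial quantile replaces the numerical search over (\ref{GN}), at a cost of at most one win. By Theorem \ref{asym}(ii), the corollary is false for $\delta=1/10$, where the difference between the two margins grows like $\sqrt n$.

\section{A Lower Bound}
We now show that the extra win in Corollary \ref{onewin} is sometimes required. With two symbols, the gap between the counts always has the parity of $n$. A rare third symbol removes this constraint while barely reducing the variance.

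\begin{theorem}\label{lower}
Fix $\delta<\delta^*$ and $A\ge3$, and write $t=t_\delta(n)$. For all sufficiently large $n$, we have $c_\delta(n,A)=c_\delta(n,3)\in\{t,t+1\}$, and the supremum $\beta_A(n,t)$ is attained at
$$p=\Big(\frac{1-r_n}2,\frac{1-r_n}2,r_n,0,\dots\Big),\qquad r_n\sim\frac{\log n}{4n}.$$
Its value is
$$\beta_A(n,t)=\frac{\P(S_n>t)+\P(S_{n-1}>t)}2-(1+o(1))\frac{z_\delta\phi(z_\delta)\log n}{8n}.$$
The set of $n$ for which $c_\delta(n,A)=t_\delta(n)+1$ has natural density $1/4$.
\end{theorem}

A data-dependent rule can produce smaller sets for particular distributions. In the worst case, however, it gains nothing to first order. Fix $\gamma\in(0,1/2]$. Say that a rule $\I$ \emph{separates} at $\Delta$ if $\P(u\in\I)\le\gamma$ for every $p$ and every $u$ with $p_u\le p_{[1]}-\Delta$.

\begin{proposition}\label{power}
Fix $\delta\le1/20$ and $x>0$, and let $n$ be sufficiently large. If $x>z_\delta+z_\gamma$, then $\I_{t_\delta(n)+1}$ separates at $x/\sqrt n$ on every alphabet. If $x<z_\delta+z_\gamma$, then no valid rule separates at $x/\sqrt n$, even if it is randomized and $A=2$.
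\end{proposition}

\section{The Multiple Maxima Case}
When $p$ has several maxima, we may wish to cover all of them at once. \citet{painsky2025} does so by controlling the sup-norm estimation error. The two-sided sign test is already sufficient, and it certifies every other lead in the study as well.

\begin{theorem}\label{pairs}
Let $1\le d\le n$ have the same parity as $n$, and assume that $\P(|S_n|\ge d)\le1/20$. Then, for every distribution $p$ on a finite or countable alphabet,
$$\P\big(N_v-N_u\ge d\text{ for some }u,v\text{ with }p_v\le p_u\big)\le\P(|S_n|\ge d).$$
Equality holds for $p=(1/2,1/2,0,\dots)$.
\end{theorem}

In particular, for $\delta\le1/20$ the margin $t_{\delta/2}(n)+1$ covers all maxima simultaneously with probability at least $1-\delta$. No fixed margin below $t_{\delta/2}(n)$ does so.

Here too, $1/20$ cannot be replaced by $1/10$. The upper $10\%$ point of the range of three standard normal variables is $2.90$, which exceeds $\sqrt3z_{0.05}\approx2.85$. Hence three equally likely symbols violate the inequality at that level for large $n$.

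\section{Numerical Comparisons}
Let $\delta=0.05$. For $n=30$ we have $t_\delta(n)=8$, with $\P(S_{30}>8)\approx0.0494$. Under $p=(0.495,0.495,0.01)$, the error of this margin is at least
$$0.99^{30}\,\P(S_{30}>8)+0.3\cdot0.99^{29}\,\P(S_{29}>8)>0.051.$$
So the two-symbol margin is invalid, and Corollary \ref{onewin} gives $c_\delta(30,A)=9$ for every $A\ge3$.

Next, consider the finite-sample scheme of \citet[Theorem 4]{painsky2025}, which depends on an even moment order $m$. Near $(1/2,1/2)$ and for fixed $m$, its margin is asymptotically at least $(2(m-1)!!/\delta)^{1/m}\sqrt n$. This is smallest at $m=8$, where it is about $2.84\sqrt n$, against our $1.645\sqrt n$. For $\gamma=1/2$, that scheme therefore needs almost three times the optimal number of datasets in Proposition \ref{power}.

At moderate sample sizes the comparison holds for every sample. Take his recommended order $m=6\approx2\log(1/\delta)$. For any split $\delta_1+\delta_2=\delta$, his margin is at least $2(20\epsilon_n)^{1/6}$, where $\epsilon_n$ is the remainder in his Theorem 3. With $v=\theta(1-\theta)$, the sixth binomial central moment is
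$$nv+(25n^2-30n)v^2+(15n^3-130n^2+120n)v^3.$$
Evaluating the supremum in $\epsilon_n$ at $v=1/5$ gives $\epsilon_n\ge1.66n^{5/2}$ for $n\ge20$, so his margin is at least $3.58n^{5/12}$. By Proposition \ref{compare} below, $t_\delta(n)+1<1.645\sqrt{n+1}+2$. The ratio of our bound to his is convex in $\log n$, and is below one at $n=20$ and $n=5000$. Throughout this range, our set is therefore contained in his on every sample.

\section{Conclusion}
At confidence levels of at least $95\%$, the minimal fixed margin for any number of algorithms is within one win of the margin for two. This holds for covering one best algorithm, for covering all of them, and for certifying all pairwise leads. Two finite-sample questions remain. We have shown only for large $n$ that three symbols determine whether the extra win is needed. Likewise, our results for $1/20<\delta<\delta^*$ require large $n$.

\section{Proofs}\label{proofs}
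We use the standard facts that $\phi(x)/\bPhi(x)$ is increasing and exceeds $x$. Numerical values of $\phi$ and $\bPhi$ are standard table values.

\subsection{Proof of Theorem \ref{asym}}
\begin{proposition}\label{limit}
Let $c_n/\sqrt n\to z>0$, and let $p$ depend on $n$ with $p_{[1]}\to\theta$. Then
$$\limsup_n\P(s\notin\I_{c_n})\le F_{\lfloor1/\theta\rfloor}(z/\sqrt\theta),$$
where the right side is read as zero if $\theta=0$ or $\theta>1/2$. The bound is attained in the limit by any fixed $p$ with $\lfloor1/\theta\rfloor$ symbols of mass $\theta$.
\end{proposition}
\begin{proof}
Since $\E(N_u-np_u)^4\le3n^2p_u^2+np_u$, Markov's inequality gives
$$\P\Big(\sup_u|N_u-np_u|>y\sqrt n\Big)\le\frac{3p_{[1]}+1/n}{y^4}.$$
Taking $y=z/3$ settles the case $\theta=0$. Otherwise, sort $p$ and pass to a subsequence that attains the limit superior and along which every coordinate converges. Some number $k\le1/\theta$ of the coordinates tend to $\theta$. Taking $y=n^{1/4}$ shows that all other symbols trail $s$ with probability tending to one.

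For each of the $k-1$ remaining rivals, $N_v-N_s\le(N_v-np_v)-(N_s-np_s)$. Divided by $\sqrt n$, the right sides converge jointly to $\sqrt\theta(Z_v-Z_s)$. This proves the bound. When $p_v=p_s$ the last inequality is an equality, which proves the final claim.
\end{proof}

Part (iii) follows at once. For part (i), put $H_k(z)=F_k(z\sqrt k)$. The bound in Proposition \ref{limit} is either zero or at most $H_k(z)$, where $k=\lfloor1/\theta\rfloor\le A$. The uniform distribution on $k$ symbols attains $H_k(z)$. Hence the margin $\lfloor z\sqrt n\rfloor$ is eventually valid if $z$ exceeds the stated maximum, and eventually invalid if $z$ is below it. Since $\kappa_k/\sqrt k\to0$, this maximum is the same for all large $A$, including $A=\infty$. Monotonicity in $A$ then gives uniformity.

For part (ii) we compare $H_k$ with $H_2=\bPhi$. Direct differentiation gives
$$(H_3-\bPhi)'(z)=\phi(z)\Big(1-\sqrt6\,e^{-z^2/4}\Phi(z/\sqrt2)\Big).$$
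The subtracted function is log-concave, exceeds one at zero, and tends to zero. So on $[0,\infty)$, the difference $H_3-\bPhi$ first decreases from $1/6$ and then increases to zero. It has a single root $z^*$, and we set $\delta^*=\bPhi(z^*)$.

The bivariate normal formula of \citet{owen1956} reads
$$H_3(z)=\bPhi\big(z\sqrt{3/2}\big)+\tfrac16\E e^{-3z^2Y/4},$$
where $Y=\sec^2T$ and $T$ is uniform on $[0,\pi/6]$. Here $1\le Y\le4/3$ and $\E Y=2\sqrt3/\pi$. Jensen's inequality gives $H_3(1.3)>0.09685>\bPhi(1.3)$. Bounding the exponential by its chord gives $H_3(1.34)<0.0890<\bPhi(1.34)$. Thus $1.3<z^*<1.34$ and $0.09<\delta^*<0.097$.

It remains to prove that $H_k(z)<\bPhi(z)$ for $k\ge4$ and $z\ge1.3$. Let $u_k=\bPhi(z\sqrt{k/2})$. Conditioning on $Z_1$ and applying Jensen's inequality yields
$$H_k(z)\le1-(1-u_k)^{k-1}\le(k-1)u_k.$$
The ratio $3u_4/\bPhi(z)$ decreases in $z$. It is below $1.023$ at $z=1.3$ and below one at $z=1.33$. Between these points $u_4>0.0299$, so
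$$H_4(z)\le3u_4(1-u_4+u_4^2/3)\le1.023\cdot0.971\,\bPhi(z)<\bPhi(z).$$
Finally, $u_{k+1}/u_k\le e^{-z^2/4}<0.66$. Each further increase of $k$ therefore multiplies $(k-1)u_k$ by at most $0.88$, and $0.88\cdot1.023<1$. \qed

\subsection{Proof of Theorem \ref{main}}
For a positive integer $d$, let $g(m)=\P(S_m\ge d)$, with $g(m)=0$ for all integers $m<d$. Let $L_n$ be a sum of $n$ independent steps that equal $-1,0,1$ with probabilities $a/2,1-a,a/2$. Define
$$Q(a)=\P(L_n\ge d)=\E g(n-K),\qquad K\sim\mathrm{Bin}(n,1-a).$$
If $0<p_v\le p_u$ and $i-j\ge d$, then
$$p_v^ip_u^j=(p_v/p_u)^{(i-j)/2}(p_up_v)^{(i+j)/2}\le(p_v/p_u)^{d/2}\Big(\frac{p_u+p_v}2\Big)^{i+j}.$$
Summing the trinomial probabilities gives
\begin{align}\label{pair}
\P(N_v-N_u\ge d)\le(p_v/p_u)^{d/2}Q(p_u+p_v).
\end{align}
Our task is to show that $Q(a)$ decays quickly enough, as $a$ decreases, to pay for a union bound. Additive normal approximations are too coarse for this, so we begin with an exact comparison.

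\begin{proposition}\label{compare}
Let $2\le d\le m\le n$ all have the same parity, and define $z$ by $g(n)=\bPhi(z)$. Then $z\ge(d-1)/\sqrt{n+1}$ and
$$g(m)\le\bPhi\Big(z\sqrt{\tfrac{n+1}{m+1}}\Big).$$
\end{proposition}
\begin{proof}
For real $0<b<\nu$, let
$$G(\nu,b)=\frac{\int_{-\infty}^0e^{bx}(\cosh x)^{-\nu}dx}{\int_{-\infty}^\infty e^{bx}(\cosh x)^{-\nu}dx}<\frac12.$$
Substituting $e^x/(2\cosh x)$ in the beta integral for a binomial tail gives $g(m)=G(m+1,d-1)$. We establish two monotonicity properties of $G$.

\emph{First, $G(\nu,\xi\sqrt\nu)$ is nondecreasing in $\nu>\xi^2$.} Its odds equal $\E e^{-2\xi Y}$, where $Y>0$ has density proportional to $e^{\xi y}(\cosh(y/\sqrt\nu))^{-\nu}$. The logarithmic derivative of this density is $\xi-\sqrt\nu\tanh(y/\sqrt\nu)$, which decreases in $\nu$. So $Y$ decreases in likelihood ratio order, and the odds increase. Letting $\nu\to\infty$ also gives $G(\nu,\xi\sqrt\nu)\le\bPhi(\xi)$, which is the first assertion.

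\emph{Second, for fixed $\nu$, the function $\zeta(b)=\bPhi^{-1}(G(\nu,b))$ has $\zeta(b)/b$ nondecreasing.} We use the normal mixture representation of \citet{barndorff1982}. The product formula for $\cosh$ gives
$$(\cosh x)^{-\nu}=\E e^{-\sigma^2x^2/2},\qquad \sigma^2=\sum_{j\ge1}\frac{8\Gamma_j}{(2j-1)^2\pi^2},$$
with independent $\Gamma_j\sim\mathrm{Gamma}(\nu,1)$. Integrating over $x$, we obtain $G=\E_b\bPhi(U)$. Here $U=b/\sigma$, and $\E_b$ reweights the law of $\sigma$ proportionally to $\sigma^{-1}e^{b^2/(2\sigma^2)}$. This is an exponential family in $b^2$ with a finite normalizer for $b<\nu$, so we may differentiate under the expectation:
$$b\zeta'\phi(\zeta)=-b\,\partial_bG=\E_b\big[U\phi(U)+U^2(\Phi(U)-\Phi(\zeta))\big].$$
Since $\E_b\Phi(U)=\Phi(\zeta)$, the right side equals $\E_b\Psi(U)$, where
$$\Psi(u)=u\phi(u)+(u^2-1)(\Phi(u)-\Phi(\zeta)).$$
Now $\Psi'(u)=2u(\Phi(u)-\Phi(\zeta))$, so $\Psi(u)\ge\Psi(\zeta)=\zeta\phi(\zeta)$ for $u\ge0$. Hence $b\zeta'\ge\zeta$, as claimed.

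Finally, take $b=d-1$ and $\lambda=\sqrt{(n+1)/(m+1)}$, and note that $\lambda b<n+1$. The two properties give $G(m+1,b)\le G(n+1,\lambda b)\le\bPhi(\lambda z)$.
\end{proof}

The next proposition controls small values of $a$.

\begin{proposition}\label{slope}
For $2\le d\le n$ and $0<a\le2/3$,
$$aQ'(a)\ge\frac{3d(d-1)}{4n}Q(a).$$
\end{proposition}
\begin{proof}
Let $f$ be the mass function of $L_{n-1}$, and put $b=d-1$ and $\rho=f(d)/f(b)$. Exchangeability of the steps gives
\begin{align}\label{stein}
x\P(L_n=x)=\frac{na}2\big(f(x-1)-f(x+1)\big).
\end{align}
Summing over $x\ge d$ yields $dQ(a)\le\frac{na}2(f(b)+f(d))$. Differentiating one step at a time yields $Q'(a)=\frac n2(f(b)-f(d))$. It therefore suffices to prove
$$\frac{1-\rho}{1+\rho}\ge\frac{3b}{4n}.$$
This is clear if $\rho=0$. Otherwise, condition on the last step in (\ref{stein}) at $x=b$ to get
$$(n-b)f(b-1)=\frac{2(1-a)}a\,bf(b)+(n+b)f(d).$$
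For $a\le2/3$ we have $2(1-a)/a\ge1$. The step distribution is then log-concave, so $f$ is log-concave and $f(b-1)\le f(b)/\rho$. It follows that
$$n(1-\rho^2)\ge b(1+\rho+\rho^2)\ge\tfrac34b(1+\rho)^2,$$
which is the required bound.
\end{proof}

\begin{proposition}\label{decay}
Let $1\le d\le n$ have the parity of $n$, and put $\alpha=g(n)$ and $q=Q/\alpha$. If $\alpha\le1/20$, then $d\ge5$ and
\begin{align}\label{q1}
q(a)\le\frac{3a-1}2\ \text{ on }[2/3,1],\qquad q(a)\le\frac a{2-a}\ \text{ on }[0,2/3].
\end{align}
If $\alpha\le1/40$, then also
\begin{align}\label{q2}
q(a)\le\frac{a^2}{2-a}\ \text{ on }[0,2/3].
\end{align}
\end{proposition}
\begin{proof}
The case $d=1$ would give $\alpha=1/2$. For $d\ge2$, Proposition \ref{compare} shows that $g$ is nondecreasing along integers of the parity of $d$, so $\alpha\ge2^{-d}$. Thus $d\ge5$ if $\alpha\le1/20$, and $d\ge6$ if $\alpha\le1/40$. Write $\nu=n+1$ and $z=z_\alpha$.

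\emph{Step 1: polynomial bounds.} Let $W_z(v)=\bPhi(z/\sqrt v)/\bPhi(z)$ for $0<v\le1$. Then
$$W_z(v)=\exp\Big(-\int_v^1\eta(z/\sqrt y)\frac{dy}y\Big),\qquad\eta(x)=\frac{x\phi(x)}{2\bPhi(x)}.$$
Since $\eta(x)/x$ increases, $W_z(v)$ is nonincreasing in $z$. Moreover $\eta(z_{0.05})>1.69$, so for $z\ge z_{0.05}$ and $0<y\le1$,
$$\eta(z/\sqrt y)\ge\frac5{3\sqrt y}\ge2-\frac y{4-y}.$$
The last inequality holds because the difference of its two sides decreases in $y$ and vanishes at $y=1$. Integration gives
\begin{align}\label{w1}
W_z(v)\le v^2(4-v)/3\qquad(\alpha\le1/20).
\end{align}

Next, $x^6\bPhi(x)<1.59$ for all $x>0$. Indeed, its logarithm is concave, with second derivative below $-1$ on $(0,2.3]$. At $x=2.3$ the function is below $1.5876$ and its logarithmic derivative lies in $(-0.034,0)$. Its maximum is therefore below $1.5876e^{0.034^2/2}<1.59$. As $z_{0.025}^6>56.68$, we obtain
\begin{align}\label{w2}
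W_z(v)\le\frac{40\cdot1.59}{56.68}v^3\le\frac98v^3\qquad(\alpha\le1/40).
\end{align}

\emph{Step 2: restoring parity.} If $m>d$ and $m-d$ is odd, then
$$g(m)=\tfrac12\P(S_{m-1}\ge d)+\tfrac12\P(S_{m-1}\ge d+2)\le\tfrac12g(m-1)+\tfrac12g(m-3).$$
The resulting inequality is trivial for $m<d$. Let $J=K$ when $K$ is even. When $K$ is odd, let $J$ be $K+1$ or $K+3$ with equal probability. Then $Q(a)\le\E g(n-J)$. Proposition \ref{compare} gives $g(n-J)\le\alpha W_z(1-J/\nu)$ whenever $g(n-J)\ne0$.

\emph{Step 3: the bound on $[2/3,1]$.} Put $\varepsilon=1-a\le1/3$ and $h(y)=5y-y^2-y^3$. The polynomial in (\ref{w1}) is nonnegative for all $v\le1$, and equals $1-h(y)/3$ at $v=1-y$. Hence $q(a)\le1-\E h(J/\nu)/3$. With $\tau=\P(K\text{ odd})$, we have
\begin{align*}
&\E J=\E K+2\tau,\qquad \E J^2\le\E K^2+4\E K+5\tau,\\
&\E J^3\le\E K^3+6\E K^2+15\E K+14\tau.
\end{align*}
Since $\varepsilon\le1/3$, the binomial moments satisfy
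$$\E K=(\nu-1)\varepsilon,\quad\E K^2\le\frac{\nu^2-1}3\varepsilon,\quad\E K^3\le\frac{\nu^3+3\nu^2-7\nu+3}9\varepsilon.$$
Substituting, and dropping the nonnegative term $50\varepsilon/(3\nu^3)$, gives
$$\E h(J/\nu)\ge\frac{41}9\varepsilon+\frac1\nu\left[\tau\Big(10-\frac5\nu-\frac{14}{\nu^2}\Big)-\varepsilon\Big(\frac{34}3+\frac{89}{9\nu}\Big)\right].$$
Here $\nu\ge6$ and $\tau=\varepsilon\sum_{i=0}^{n-1}(1-2\varepsilon)^i\ge121\varepsilon/81$. The bracket is thus at least $(13.1-13)\varepsilon\ge0$. Therefore $q(a)\le1-41\varepsilon/27\le(3a-1)/2$. In particular, $q(2/3)\le1/2$.

\emph{Step 4: if $\alpha\le1/40$, then $q(2/3)\le1/3$.} Take $a=2/3$ and $M=n-K$, and write $(M)_j$ for the falling factorial. We apply (\ref{w2}) in Step 2, using
$$\frac{M^3+(M-2)^3}2\le(M)_3+4M,\qquad(M+1)^3=(M)_3+6(M)_2+7M+1.$$
Both right sides are nonnegative, so
$$q(2/3)\le\frac9{8\nu^3}\E\Big[(M)_3+4M+\big(6(M)_2+3M+1\big)\mathbf 1\{K\text{ even}\}\Big].$$
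For $j\le2$ and $n\ge6$,
$$\E\big[(M)_j\mathbf 1\{K\text{ even}\}\big]=(n)_j\Big(\frac23\Big)^j\frac{1+3^{j-n}}2\le\frac{14}{27}(n)_j\Big(\frac23\Big)^j.$$
Consequently,
$$q(2/3)\le\frac{n^3+\frac53n^2+\frac{59}6n+\frac74}{3(n+1)^3}\le\frac13,$$
where the last inequality again uses $n\ge6$.

\emph{Step 5: the size of $d$.} We claim that $d(d-1)\ge2n$ if $\alpha\le1/20$, and $d(d-1)\ge10n/3$ if $\alpha\le1/40$. For $y=d/n<1$, the binomial inequality of \citet{zubkov2013} states that
$$\P(S_n\ge d)\ge\bPhi\Big(\sqrt{n\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]}\Big).$$
The bracket equals $\sum_{j\ge1}y^{2j}/(j(2j-1))$. Hence $z^2\le dy(1+y^2/5)$ whenever $y\le1/2$.

If $d\ge5$ and $d(d-1)<2n$, then $y<1/2$ and $dy<5/2$. This gives $z^2<2.625<z_{0.05}^2$, a contradiction. If $d\ge10$ and $d(d-1)<10n/3$, then $y<10/27$ and $dy<100/27$. This gives $z^2<3.81<z_{0.025}^2$, contradicting $\alpha\le1/40$. For the remaining values $d=6,7,8,9$, the probabilities
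\begin{align*}
&\P(S_8\ge6)=9/2^8,&&\P(S_{11}\ge7)=67/2^{11},\\
&\P(S_{14}\ge8)=470/2^{14},&&\P(S_{19}\ge9)=16664/2^{19}
\end{align*}
all exceed $1/40$. Thus $n\le6,9,12,17$ respectively, and the claim holds.

\emph{Step 6: the bounds on $[0,2/3]$.} By Step 5 and Proposition \ref{slope}, the derivative of $\log q$ with respect to $\log a$ on $(0,2/3]$ is at least $3/2$ when $\alpha\le1/20$, and at least $5/2$ when $\alpha\le1/40$. The corresponding derivatives for $a/(2-a)$ and $a^2/(2-a)$ are at most $3/2$ and $5/2$. Steps 3 and 4 give the required inequalities at $a=2/3$, so they hold on the whole interval.
\end{proof}

We now prove Theorem \ref{main}. Let $\theta=p_s$. By (\ref{pair}) and $d\ge5$, it suffices to show that
\begin{align}\label{sum}
\sum_{v\ne s}(p_v/\theta)^2q(\theta+p_v)\le1.
\end{align}
If $\theta\le1/3$, then (\ref{q1}) gives $q(\theta+p_v)\le\theta/(1-\theta)$. Each term is at most $p_v/(1-\theta)$, and (\ref{sum}) follows.

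Assume now that $\theta>1/3$. Since $(3a-1)/2\le9a^2/8$, we have $q(a)\le\max\{1/2,9a^2/8\}$ on $[0,1]$. Thus $q(\theta+p_v)\le9\theta^2/2$, and each term of (\ref{sum}) is at most $9p_v^2/2$. If every $v\ne s$ has $p_v\le1/3$, the sum is at most $3(1-\theta)/2\le1$. Otherwise some $w\ne s$ has $p_w>1/3$, so $r=1-\theta-p_w<1/3$. By (\ref{q1}), the term for $w$ is at most $1-3r/2$. The other terms total at most $9r^2/2\le3r/2$. \qed

\subsection{Proof of Theorem \ref{lower}}
Write $z=z_\delta$, so that $t=z\sqrt n+O(1)$ by the Berry--Esseen theorem. We treat the margins $t$ and $t+1$, which correspond to $d=t+1$ and $d=t+2$.

By the theorem of \citet{gupta1967}, the supremum of the error may be taken over the family (\ref{GN}). Since $z>z^*$, the proof of Theorem \ref{asym} gives $H_k(z)<\delta$ for all $k\ge3$. The bound in Proposition \ref{limit} is therefore strictly below $\delta$ unless $\theta=1/2$, while the error at $(1/2,1/2)$ tends to $\delta$. By continuity, for large $n$ the supremum is attained at some $\theta_n\to1/2$. For $\theta\ge1/2$ the error is nonincreasing in $\theta$, so the maximizer may be taken to be $((1-r)/2,(1-r)/2,r)$ with $r\to0$. By (\ref{pair}), its error lies between
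\begin{align}\label{sandwich}
Q(1-r)\qquad\text{and}\qquad Q(1-r)+(3r)^{d/2}.
\end{align}

Let $x$ be whichever of $d,d+1$ has the parity of $m$. Conditioning on two steps and using (\ref{stein}) with $a=1$ gives, for $m\ge2$,
\begin{align}\label{increment}
g(m)-g(m-2)=\frac{x-1}{2(m-1)}\P(S_{m-1}=x-1).
\end{align}
By the local limit theorem, this is $(1+o(1))z\phi(z)/n$ whenever $m/n\to1$.

\emph{The margin $t+1$.} Here $d$ has the parity of $n$. We have $g(m)\le g(m-1)$ when $m-d$ is odd, and the increments (\ref{increment}) are nonnegative. So $g(n-K)\le g(n-2)$ for $K\ge1$, and
$$Q(1-r)\le g(n)-r\big(g(n)-g(n-2)\big).$$
As $r\to0$ and $d\asymp\sqrt n$, the term $(3r)^{d/2}$ is at most $r\cdot o(1/n)$. By (\ref{sandwich}), the error is eventually at most $g(n)\le\delta$. This margin is therefore valid. Since the worst case for the margin $t$ also uses at most three symbols, $c_\delta(n,A)=c_\delta(n,3)\in\{t,t+1\}$.

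\emph{The margin $t$.} Now $n-d$ is odd, and
$$g(n-1)-g(n)=\tfrac12\P(S_{n-1}=d)\sim\phi(z)/\sqrt n.$$
Let $\chi$ indicate that $K\sim\mathrm{Bin}(n,r)$ is odd, so that $\E\chi=(1-(1-2r)^n)/2$. The difference $g(n-\chi)-g(n-K)$ is a sum of $\lfloor K/2\rfloor$ increments (\ref{increment}). For every fixed $\varepsilon>0$, the event $K>\varepsilon n$ has exponentially small probability. Hence, along any sequence $r\to0$, the error equals
$$\frac{g(n)+g(n-1)}2-\frac{\phi(z)}{2n}\Big[(1+o(1))\big(\sqrt n(1-2r)^n+znr\big)+O(1)\Big].$$
At $nr=\frac14\log n$ the bracket is $(1+o(1))\frac z4\log n$. If $nr\ge(\frac14+\varepsilon)\log n$, the term $znr$ makes it larger. If $nr\le(\frac14-\varepsilon)\log n$, the term $\sqrt n(1-2r)^n$ is at least $(1-o(1))n^{2\varepsilon}$. This proves the claims about $r_n$ and $\beta_A(n,t)$.

\emph{The density.} For $m=n+O(1)$ and $x=z\sqrt n+O(1)$ of the parity of $m$, the lattice Edgeworth expansion \citep[Section XVI.4]{feller1971} gives
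$$\P(S_m\ge x)=\bPhi\big((x-1)/\sqrt n\big)+o(n^{-1/2}).$$
Let $y_n\in[-1,1)$ be congruent to $n-z\sqrt n$ modulo two. Unless $y_n$ is within $o(1)$ of an endpoint, it follows that $t=z\sqrt n+y_n$ and
$$\beta_A(n,t)=\delta-\frac{\phi(z)}{\sqrt n}\Big(y_n+\frac12+o(1)\Big).$$
By Fej\'er's equidistribution theorem, applied separately to even and odd $n$, the sequence $y_n$ is equidistributed in $[-1,1)$. So $\beta_A(n,t)>\delta$ on a set with the same density as $\{n\;|\;y_n<-1/2\}$, namely $1/4$. \qed

\subsection{Proof of Proposition \ref{power}}
Let $x>z_\delta+z_\gamma$, and take any sequence of distributions and symbols with $p_s-p_u\ge x/\sqrt n$. The variable
$$Y_n=\frac{N_s-N_u-n(p_s-p_u)}{\sqrt n}$$
has variance at most one and is a sum of independent centered terms bounded by $2/\sqrt n$. Every subsequence therefore has a further subsequence converging to a centered normal law of variance at most one, possibly degenerate. Retaining $u$ requires $Y_n\le z_\delta-x+o(1)$. The limit superior of this probability is at most $\bPhi(x-z_\delta)<\gamma$.

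For the converse, take $p_s=(1+x/\sqrt n)/2$ and $p_u=1-p_s$. For any valid rule, excluding $u$ is a level $\delta$ test of the distribution $(1/2,1/2)$. By the Neyman--Pearson lemma, its power is at most that of the randomized sign test. That power tends to $\Phi(x-z_\delta)<1-\gamma$. \qed

\subsection{Proof of Theorem \ref{pairs}}
Let $\alpha=\P(S_n\ge d)\le1/40$. We discard symbols of zero mass and assume that at least two remain, since otherwise there is nothing to prove. For an unordered pair with $p_v\le p_u$, let $2\alpha e_{uv}$ be the probability that this pair causes an error. A tied pair can err in two directions, and any other pair in only one. We show that $\sum e_{uv}\le1$.

Put $a=p_u+p_v$, and note that $(p_v/p_u)a^2\le4p_up_v$. If $a\le2/3$, then (\ref{pair}) and (\ref{q2}) give
\begin{align}\label{weights}
e_{uv}\le\frac{4p_up_v}{2-a}\le p_up_v\Big(\frac1{1-p_u}+\frac1{1-p_v}\Big).
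\end{align}
The same bound holds for an untied pair with $a>2/3$, because (\ref{q1}) then gives $q(a)/2\le9a^2/16\le a^2/(2-a)$. The right side of (\ref{weights}), summed over unordered pairs, equals
$$\sum_u\frac{p_u}{1-p_u}\sum_{v\ne u}p_v=1.$$

The only remaining case is a tied pair with $a>2/3$, say $p_1=p_2=\theta>1/3$. Let $r=1-2\theta<1/3$. By (\ref{q1}), $e_{12}\le1-3r/2$. Every other pair has total mass below $2/3$. For $v>2$, the pairs $\{1,v\}$ and $\{2,v\}$ are untied, so (\ref{pair}) and (\ref{q2}) give
$$e_{1v}+e_{2v}\le\tfrac13(p_v/\theta)^2\le3p_v^2.$$
For $u,v>2$, (\ref{weights}) gives $e_{uv}\le6p_up_v$. Altogether,
$$\sum e_{uv}\le1-\frac{3r}2+3\Big(\sum_{v>2}p_v\Big)^2=1-\frac{3r}2+3r^2\le1.$$
This completes the proof. \qed

\end{document}
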